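\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{The Lifetime of Confounded Learning\\ under Small Payoff Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2021) shows that a recurring public payoff shock generically eliminates confounded learning. We find how long this takes, assuming that belief updates do not overshoot confounded beliefs. For continuous signal densities and small shocks, one explicit integral gives the order of the escape time, and the lower bound holds against every history-dependent shock policy. If shocks of size $c$ have a first-order effect at the confounded beliefs, the time is between $1/c$ and $1/c^2$, and every intermediate power occurs. With unbounded signals, a compact confounded set and i.i.d.\ shocks, the small shock limits of the belief process are gap diffusions on that set. We construct a single signal that has every gap diffusion on a null Cantor set as a limit.
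\end{abstract}

\section{Introduction}

A restaurant may be half full whether its food is spicy or mild, because some diners want the one and some want the other. A passer-by then learns nothing from the crowd. If the restaurant runs an occasional discount, the crowd on discount days may reveal something. But a very small discount should take a very long time to do so.

In the observational learning models of \cite{Banerjee,BHW}, learning fails because players stop using their signals. Smith and S\o rensen \cite{SS} found the second failure just described. With opposed preferences, the public belief can converge to a \emph{confounded} belief, at which players use their signals and yet actions are equally distributed in both states. Wang \cite{Wang} adds a public payoff shock $c$ that arrives independently in each period. Let $G(\lambda,c)$ be the difference between the two states in the probability of a given action, at public belief $\lambda$. Confounded learning now requires
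\begin{equation}\label{system}
G(\lambda,0)=G(\lambda,c)=0,
\end{equation}
and Wang proves that this system has no solution at which both types use their signals, for almost all signals and almost all $c$. That result has no rate. Its author asks whether a richer shock structure could make information aggregate faster.

We answer this question for the time spent near confounded beliefs. Suppose that a designer picks each shock from a set $S$ of small shocks, after seeing the public history. On an interval $I$ where updates do not overshoot confounded beliefs, and whose endpoints are not confounded, the least expected escape time has the order of
\[
\int_I\frac{d\lambda}{\max_{c\in S}G(\lambda,c)^2}
\]
(Theorem \ref{main}). No genericity is needed, and the confounded beliefs may form an interval or a Cantor set. If shocks have a first-order effect on $G$ at these beliefs, no policy bounded by $|c|$ beats Wang's coin flip by more than a constant factor.

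One action at a confounded belief then carries information of order $c^2$, which suggests a waiting time of $1/c^2$. This is only the worst case. Once the belief is displaced, actions become informative even without the shock. For almost all signals the time is $O(1/|c|)$, and on an open set of signals no policy improves this order (Theorem \ref{generic}). Every power between $1$ and $2$ occurs for some signal (Theorem \ref{examples}).

We also describe the belief on this slow clock, for i.i.d.\ shocks and unbounded signals with no overshooting and a compact confounded set. Its limits are Brownian motions time-changed to live on that set until they reach the truth (Theorem \ref{limit}). With linear densities and equal type shares, society sits at its confounded belief for an exponential time and then learns the state abruptly. In general the class of limits cannot be narrowed much: one signal produces every such process on a null Cantor set, along different sequences of shock sizes (Theorem \ref{examples}).

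Our question differs from that of \cite{HMT,RV,BHJ}, who study the speed and efficiency of learning with common preferences. It also differs from the continuous-time limit in \cite{KL}, where signals become weak; our signal is fixed. Confounded beliefs appear in single-agent pricing as well \cite{McLennan}, and \cite{HKZ} restore learning there by keeping prices away from the uninformative one.

Several mathematical ideas are borrowed. For diffusions, expected exit times are integrals against the speed measure \cite{IM}, and convergence of speed measures gives convergence of processes \cite{Stone}. Near one simple zero of $G$, i.i.d.\ shocks give approximately a random affine recursion of tail index one \cite{Kesten,Goldie}. The exponent $1$ in that special case is what this theory predicts, and Freidlin and Koralov \cite{FK} obtain polynomial time scales for perturbed degenerate diffusions. What we add is the treatment of arbitrary zero sets, the bound against all policies, the limit theorem and the examples. The belief need not be close to a diffusion, since a single step can be as large as its distance from the confounded set.

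Sections 2 and 3 present the model and its belief dynamics. Section 4 classifies confounded beliefs. Section 5 states the results, and Section 6 proves them.

\section{Model with Shock Policies}

We use the model of \cite{Wang}, allowing a general prior and general shocks. The state is $A$ or $B$. In period $t\ge1$ a new player chooses $a$ or $b$. Her type is private and independent of everything else. It is ``match'' (M) with probability $p\in(0,1)$ and ``mismatch'' (MM) otherwise. Under shock $c$ the payoffs are
\[
\begin{array}{c|cc} \mathrm{M}&a&b\\\hline A&u&c\\ B&0&1+c\end{array}
\qquad\qquad
\begin{array}{c|cc} \mathrm{MM}&a&b\\\hline A&0&v+c\\ B&1&c\end{array}
\]
with $u,v>0$ and $u\ne v$. She sees all earlier actions and shocks, the current shock, and a private signal $s$.

Signals are i.i.d.\ given the state. Their distributions $F^A,F^B$ have densities
\[
f^A(s)=s\,h(s),\qquad f^B(s)=(1-s)h(s)
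\]
on $(\underline s,\overline s)$, where $0\le\underline s<\frac12<\overline s\le1$ are the ends of the support. The function $h\ge0$ is continuous and bounded, with $\int h=2$ and $\int(1-2s)h=0$. The signal is \emph{unbounded} if $(\underline s,\overline s)=(0,1)$.

A \emph{shock set} is a compact set $S\subset\mathbb R$ containing $0$. An \emph{$S$-policy} is a commonly known rule that selects $c_t\in S$ using the public history and a random device independent of the state, types and signals. Wang's model is the \emph{coin policy}: $S=\{0,c\}$, and $c_t=c$ with probability $q\in(0,1)$, independently over time.

\section{Solution of the Model}

Let $\lambda_t$ be the public odds of $B$ against $A$, so that $\lambda_1$ is the prior. All probabilities are conditional on state $A$. For small shocks, a match type chooses $b$ when $s<m(\lambda_t,c_t)$, and a mismatch type does so when $s>mm(\lambda_t,c_t)$, where
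\[
m(\lambda,c)=\frac{\lambda(1+c)}{\lambda(1+c)+u-c},\qquad
mm(\lambda,c)=\frac{\lambda(1-c)}{\lambda(1-c)+v+c}.
\]
Both cutoffs have positive derivative in $\lambda$, and $m_c>0>mm_c$. Put $D=F^B-F^A$, so that $D'=(1-2s)h$. The action probabilities, and the excess probability of $b$ in state $B$, are
\[
\psi_b=pF^A(m)+(1-p)(1-F^A(mm)),\quad \psi_a=1-\psi_b,\quad G=pD(m)-(1-p)D(mm).
\]
A shock reveals nothing about the state beyond the history. So after action $\alpha$ the belief is $\lambda_{t+1}=\varphi_\alpha(\lambda_t,c_t)$, where
\[
\varphi_b=\lambda+\lambda G/\psi_b,\qquad \varphi_a=\lambda-\lambda G/\psi_a .
\]
Under every policy, $\lambda_t$ is a martingale.

Let $\mathcal E_0$ be the open interval of beliefs at which both cutoffs lie in $(\underline s,\overline s)$ when $c=0$. We assume that it is nonempty. For $\lambda$ in a compact subset of $\mathcal E_0$ and small $c$, all the functions above are $C^1$ and both $\psi_\alpha$ are bounded away from zero. The two actions then move the belief in opposite directions, and
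\begin{equation}\label{step}
|\varphi_\alpha(\lambda,c)-\lambda|\asymp|G(\lambda,c)|.
\end{equation}
Here $x\asymp y$ means $y/C\le x\le Cy$. Constants $C$ may change from line to line. They never depend on $c$, on $S$ or on the choice among $S$-policies, though they may depend on $q$.

\section{Different Types of Confounded Beliefs}

The \emph{confounded set} is $Z=\{z\in\mathcal E_0:G(z,0)=0\}$. At $z\in Z$, the maps $\varphi_\alpha(\cdot,0)$ have slopes
\[
r_b=1+zG_\lambda/\psi_b,\qquad r_a=1-zG_\lambda/\psi_a,
\]
where the right sides are evaluated at $(z,0)$. Note that $\psi_ar_a+\psi_br_b=1$.

\begin{definition}
A belief $z\in Z$ is \emph{simple} if $G_\lambda(z,0)\ne0$, and \emph{tangent} otherwise. It is \emph{responsive} if $G_c(z,0)\neq0$. It is \emph{monotone} if $r_a,r_b>0$.
\end{definition}

\begin{definition}
There is \emph{no overshooting} on an interval $M\subset\mathcal E_0$ if every $z\in Z\cap M$ is monotone and satisfies $(\varphi_\alpha(\lambda,0)-z)(\lambda-z)>0$ for both actions and all $\lambda\in M\setminus\{z\}$.
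\end{definition}

This condition concerns only the model without shocks. It holds if both maps $\varphi_\alpha(\cdot,0)$ have positive derivative on $M$, a form of the posterior monotonicity studied in \cite{SST}. Hence it holds on a neighborhood of every monotone belief. Every tangent belief is monotone, because its slopes equal $1$.

\section{Lifetime of Confounded Learning}

For a shock set $S$ and an interval $M$, define
\[
\omega_S(\lambda)=\max_{c\in S}|G(\lambda,c)|,\qquad J_S(M)=\int_M\frac{d\lambda}{\omega_S(\lambda)^2}.
\]
The \emph{greedy policy} chooses the smallest maximizer of $|G(\lambda_t,\cdot)|$ on $S$. Throughout, $I$ is an open interval with compact closure $\overline I\subset\mathcal E_0$, and $\tau_I=\inf\{t:\lambda_t\notin I\}$.

\begin{theorem}\label{main}
Fix any signal and any such $I$. Each part below holds, for suitable $C,\bar c>0$, for all shock sets $S\subset[-\bar c,\bar c]$.
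\begin{enumerate}
\item[(a)] Under the greedy policy and from any prior, the expected number of periods with $\lambda_t\in I$ is at most $CJ_S(I)$. The same holds under the coin policy, with $S=\{0,c\}$.
\item[(b)] Suppose there is no overshooting on $\overline I$. Fix a prior $\lambda_1\in I$ and a compact interval $K\subset I$. Then under every $S$-policy,
\[
\Pr(\tau_I>T)\ge 1/C\qquad\text{for all finite }T\le J_S(K)/C .
\]
If the endpoints of $I$ are not confounded, $J_S(K)$ may be replaced by $J_S(I)$.
\end{enumerate}
\end{theorem}

The theorem also holds in state $B$, since the likelihood ratio $\lambda_t/\lambda_1$ is bounded above and below while $\lambda_t\in I$. It covers the case $J_S=\infty$ too. If \eqref{system} has a solution in $I$, then $J_{\{0,c\}}(K)=\infty$ for some $K$, because $\omega_S$ is Lipschitz. Part (b) then says that the belief stays in $I$ forever with positive probability.

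Define the \emph{lifetime} $L(c)$ as the infimum of $E\tau_I$ over all policies with $|c_t|\le|c|$.

\begin{corollary}\label{coin}
Suppose there is no overshooting on $\overline I$, the endpoints of $I$ are not confounded, and $Z\cap I$ is nonempty and consists of responsive beliefs. Fix $\lambda_1\in I$. For small $c\neq0$,
\[
L(c)\ \asymp\ E_{\rm coin}\tau_I\ \asymp\ \int_I\frac{d\lambda}{G(\lambda,0)^2+c^2}.
\]
In particular, $1/(C|c|)\le L(c)\le C/c^2$.
\end{corollary}

As in \cite{Wang}, we give signals the norm $\|f^A\|_\infty$, and ``almost all'' means outside a set of first category. The proof of the next theorem works equally for the stronger norm $\|h\|_\infty$.

\begin{theorem}\label{generic}
Fix $(p,u,v,\underline s,\overline s)$ with $\mathcal E_0\ne\emptyset$.
\begin{enumerate}
\item[(a)] For almost all signals, every confounded belief is simple and responsive. For such a signal and each $I$, we have $E_{\rm coin}\tau_I\le C/|c|$ for all small $c\ne0$.
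\item[(b)] Every signal in some nonempty open set has an interval $I$ such that $L(c)\asymp1/|c|$ for each prior in $I$.
\end{enumerate}
\end{theorem}

We now turn to the path of the belief under the coin policy.

\begin{assumption}\label{global}
The signal is unbounded, $Z$ is a nonempty compact subset of $(0,\infty)$, and there is no overshooting on $(0,\infty)$.
\end{assumption}

Fix a compact interval $K\subset(0,\infty)$ with $Z$ in its interior. Put $\gamma=\lambda G/\sqrt{\psi_a\psi_b}$. The variance of one step, and the time scale we shall use, are
\[
\sigma_c^2(\lambda)=(1-q)\gamma(\lambda,0)^2+q\gamma(\lambda,c)^2,\qquad T_c=\int_K\sigma_c^{-2}\,d\lambda .
\]
On $K$ we have $\sigma_c\asymp\omega_{\{0,c\}}$. So $T_c<\infty$ exactly when \eqref{system} has no solution in $(0,\infty)$. In that case let $\mu_c$ be the probability measure on $K$ with density $\sigma_c^{-2}/T_c$.

The limit processes are defined as follows. Let $W$ be a Brownian motion started at $\lambda_1$ and stopped at $0$, with local times $\mathcal L^y_s$. For a nonzero finite measure $\mu$ on $Z$, put
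\[
\zeta_t=\inf\Big\{s:\int\mathcal L^y_s\,\mu(dy)>t\Big\},\qquad Y_t=W_{\zeta_t},\qquad W_\infty=0 .
\]
This is the \emph{gap diffusion with speed measure $\mu$}. It is a Markov process on $Z\cup\{0\}$ with no fixed discontinuities \cite{IM,KW}.

Simple beliefs need a correction factor. At a simple monotone $z$, consider the chain
\begin{equation}\label{affine}
X'=\chi+r_\alpha(X-\chi).
\end{equation}
Here $\chi\in\{0,1\}$ equals $1$ with probability $q$, and $\alpha$ is drawn independently with probabilities $\psi_\alpha(z,0)$. An affine recursion with bounded i.i.d.\ coefficients and negative mean log slope has a unique invariant law \cite{Vervaat}. By Jensen's inequality this applies to \eqref{affine}; call the law $\rho$. Define
\[
\Lambda(z)=\int\big(E_x|X'|-|x|\big)\rho(dx),\quad V(z)=\sum_\alpha\psi_\alpha(r_\alpha-1)^2,\quad
\eta(z)=\frac{V(z)\sqrt{q(1-q)}}{\pi\Lambda(z)} .
\]
The integrand in $\Lambda$ has compact support. At tangent beliefs put $\eta(z)=1$. We show below that $\eta$ is positive and bounded on $Z$.

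\begin{theorem}\label{limit}
Under Assumption \ref{global} and the coin policy, let $c\to0$ along a sequence with $T_c<\infty$. Along some subsequence, $\mu_c$ converges weakly to a probability measure $\mu_0$ on $Z$. Along any such subsequence and for every prior, $(\lambda_{\lceil tT_c\rceil})_{t>0}$ converges in finite-dimensional distributions to the gap diffusion with speed measure $\eta\mu_0$.
\end{theorem}

\begin{corollary}\label{chain}
Suppose in addition that all confounded beliefs are simple and responsive. As $c\to0$, the process $(\lambda_{\lceil t/|c|\rceil})_{t>0}$ converges in the same sense to a Markov chain on the finite set $Z\cup\{0\}$, absorbed at $0$. It jumps from $z\in Z$ to each adjacent point $z'$ at rate
\[
\frac{\Lambda(z)}{2|z'-z|}\left|\frac{G_c(z,0)}{G_\lambda(z,0)}\right| .
\]
\end{corollary}

For example, take $f^A(s)=2s$, $p=\frac12$, $u>v$, $uv=1$ and the flat prior. We check the hypotheses in Section 6.4. The limit belief stays at the prior for an exponential time of rate $\Lambda(1)(u-v)/4$, and then jumps to the truth.

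Our last theorem shows that the range in Corollary \ref{coin} is exact, and that Theorem \ref{limit} needs its subsequence.

\begin{theorem}\label{examples}
There are parameters $(p,u,v)$ for which the following signals exist. Each has $h>0$, satisfies Assumption \ref{global}, and has only responsive confounded beliefs.
\begin{enumerate}
\item[(a)] For each $\kappa\in[1,2]$, a signal with $L(c)\asymp|c|^{-\kappa}$ for the flat prior and $I=(\frac12,2)$.
\item[(b)] For each nonempty compact Lebesgue-null set $Z\subset[\frac23,\frac32]$, a single signal with confounded set $Z$ and the following property. For every probability measure $\mu$ on $Z$, there is a sequence $c\downarrow0$ along which the limit in Theorem \ref{limit} has speed measure $\mu$.
\end{enumerate}
\end{theorem}

\section{Proof of Main Results}

For a bounded measurable $w$ with compact support in $(0,\infty)$, put
\[
\Psi_w(x)=-\int\min(x,y)\,w(y)\,dy .
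\]
This function is bounded on $[0,\infty)$, has a Lipschitz derivative, and satisfies $\Psi_w''=w$ almost everywhere. Write $\xi=\lambda_{t+1}-\lambda_t$, and write $E_t$ for expectation given the past. Since $E_t\xi=0$, Taylor's formula gives the \emph{drift}
\begin{equation}\label{drift}
E_t\Psi_w(\lambda_{t+1})-\Psi_w(\lambda_t)=E_t\Big[\xi^2\int_0^1(1-\theta)\,w(\lambda_t+\theta\xi)\,d\theta\Big].
\end{equation}

\subsection{Escape Times}

We want the drift to be of order one when $w=\omega_S^{-2}$. The first proposition uses the fact that $\omega_S$ cannot grow much along a step. The second shows that it cannot shrink much, and this is where overshooting matters.

\begin{proposition}\label{occupation}
Fix a compact interval $K\subset\mathcal E_0$ and $\delta>0$. For small shocks, under the greedy or the coin policy and from any prior,
\[
\sum_t\Pr(\lambda_t\in M)\le CJ_S(M)
\]
for every interval $M\subset K$ of length at least $\delta$.
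\end{proposition}

\begin{proposition}\label{harnack}
Suppose there is no overshooting on a compact interval $K\subset\mathcal E_0$. There are $C,\bar c>0$ such that $\omega_S(\lambda)\le C\omega_S(y)$ whenever $S\subset[-\bar c,\bar c]$ is a shock set, $c\in S$, $\lambda,y\in K$, and $y$ lies between $\lambda$ and $\varphi_\alpha(\lambda,c)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{occupation}]
We may assume $J_S(M)<\infty$. The functions $\omega_S$ are uniformly Lipschitz on $K$. So $\omega_S$ has no zero on $\overline M$, and $w=\mathbf 1_M\omega_S^{-2}$ is bounded. The drift \eqref{drift} is nonnegative everywhere.

Let $\lambda_t\in M$. With probability at least $1/C$, the shock attains the maximum in $\omega_S(\lambda_t)$ and the belief moves toward the farther endpoint of $M$. On this event $|\xi|\asymp\omega_S(\lambda_t)\le1$ by \eqref{step}. Hence for $\theta\le1/C$, the point $\lambda_t+\theta\xi$ lies in $M$ and $\omega_S(\lambda_t+\theta\xi)\le C\omega_S(\lambda_t)$. The drift is therefore at least $1/C$ on $M$. Sum over $t$ and use $\sup|\Psi_w|\le CJ_S(M)$.
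\end{proof}

\begin{proof}[Proof of Proposition \ref{harnack}]
Otherwise there are an action $\alpha$ and admissible $S_n\subset[-\frac1n,\frac1n]$, $c_n$, $\lambda_n$, $y_n$ with
\begin{equation}\label{contra}
\omega_{S_n}(\lambda_n)>n\,\omega_{S_n}(y_n).
\end{equation}
Pass to a subsequence with $\lambda_n\to\lambda$ and $y_n\to z$. Since $|G(y_n,0)|\le1/n$, we have $z\in Z$. Also $z$ lies between $\lambda$ and $\varphi_\alpha(\lambda,0)$. No overshooting forces $\lambda=z$.

Suppose $z$ is tangent. Continuity of $G_\lambda$ and \eqref{step} give
\[
|\omega_{S_n}(y_n)-\omega_{S_n}(\lambda_n)|\le o(1)\,|y_n-\lambda_n|\le o(1)\,\omega_{S_n}(\lambda_n),
\]
which contradicts \eqref{contra}.

Suppose $z$ is simple. The implicit function theorem gives a $C^1$ root $\ell(c)$ with $\ell(0)=z$ and $|G(x,c)|\asymp|x-\ell(c)|$ near $(z,0)$. So for $x$ near $z$,
\[
\omega_{S_n}(x)\asymp|x-\ell(c_n)|+\operatorname{diam}\ell(S_n).
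\]
The map $\varphi_\alpha(\cdot,c_n)$ fixes $\ell(c_n)$, so
\[
\varphi_\alpha(\lambda_n,c_n)-\ell(c_n)=(r_\alpha+o(1))(\lambda_n-\ell(c_n)).
\]
As $r_\alpha>0$, it follows that $|y_n-\ell(c_n)|\ge|\lambda_n-\ell(c_n)|/C$. This again contradicts \eqref{contra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) is Proposition \ref{occupation}. For (b), take $w=\mathbf 1_K(\omega_S+\varepsilon)^{-2}$ with $\varepsilon>0$. By \eqref{step} and Proposition \ref{harnack} on $\overline I$, the drift \eqref{drift} is at most $C$ whenever $\lambda_t\in I$. This holds for every $\varepsilon$ and whichever shock in $S$ is chosen.

Write $I=(i_-,i_+)$. Let $H$ be $-\Psi_w$ plus the affine function that makes $H(i_\pm)=0$. Then $H$ is concave, so it is nonpositive outside $I$. On $I$,
\[
H(x)=\int\frac{(\min(x,y)-i_-)(i_+-\max(x,y))}{i_+-i_-}\,w(y)\,dy .
\]
Thus $H(\lambda_1)\ge C^{-1}\int w$ and $\sup H\le C\int w$. For $T\ge1$, optional stopping gives
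\[
H(\lambda_1)-CT\le EH(\lambda_{\min(\tau_I,\lfloor T\rfloor)})\le\Pr(\tau_I>T)\,\sup H .
\]
Letting $\varepsilon\downarrow0$ yields $\Pr(\tau_I>T)\ge 1/C-CT/J_S(K)$, which proves the bound. The case $T<1$ is trivial.

If the endpoints are not confounded, choose $K$ with $Z\cap I$ in its interior. Then $J_S(I\setminus K)\le C$ and $J_S(K)\ge|K|$, so $J_S(I)\le CJ_S(K)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coin}]
On a neighborhood of $Z\cap\overline I$, responsiveness gives $|G(\lambda,c)-G(\lambda,0)|\asymp|c|$. On the rest of $\overline I$, $|G(\lambda,0)|$ is bounded below. Hence on $\overline I$,
\begin{equation}\label{resp}
\omega_{\{0,c\}}\asymp\omega_{[-|c|,|c|]}\asymp|G(\cdot,0)|+|c| .
\end{equation}
Apply Theorem \ref{main}(a) to $\{0,c\}$ and Theorem \ref{main}(b) to $[-|c|,|c|]$. The integral is at most $|I|/c^2$. It is at least $1/(C|c|)$, since $|G(\lambda,0)|\le C|\lambda-z|$ for $z\in Z\cap I$.
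\end{proof}

\subsection{Generic Signals}

\begin{proof}[Proof of Theorem \ref{generic}]
We have $D(s)=-\int_s^{\overline s}f^A(r)\frac{1-2r}{r}\,dr$. So on compact subsets of $\mathcal E_0$ and for small shocks, $G$ and $\psi_\alpha$ depend continuously on the signal in the $C^1$ norm.

(a) The cutoffs $m(\lambda,0)$ and $mm(\lambda,0)$ differ, so at least one is not $\frac12$. We can therefore cover $\mathcal E_0$ by countably many compact intervals $K$ on each of which the range of one cutoff avoids both $\frac12$ and the range of the other. Say this cutoff is $m$; the other case is symmetric. The signals whose confounded beliefs in $K$ are all simple and responsive form an open set. It suffices to show that this set is dense.

By mixing with a positive signal, we may assume $h>0$. Given a polynomial $g$, choose a smooth $D_1$ supported near $m(K,0)$ with $pD_1(m(\lambda,0))=g(\lambda)$ near $K$. For small $\varepsilon$, replace $D$ by $D+\varepsilon D_1$ and rescale so that $\int h=2$. This gives a nearby signal. Up to a positive factor, it replaces $G(\cdot,0)$ by $G(\cdot,0)+\varepsilon g$ near $K$.

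First use $g=1$. By Sard's theorem for $C^1$ functions of one variable, we can make all zeros in $K$ simple. They are then finitely many, say $z_1,\dots,z_k$. Next use $g=\prod_i(\lambda-z_i)$. Since $|g|\le C|G(\cdot,0)|$ on $K$, a small $\varepsilon$ leaves these zeros in place and simple, and creates no others in $K$. It changes $G_c(z_i,0)$ by $\varepsilon g'(z_i)m_c/m_\lambda$. So all the zeros are responsive for small $\varepsilon\ne0$.

For a signal with only simple and responsive confounded beliefs, \eqref{resp} gives $J_{\{0,c\}}(I)\le C/|c|$. Now apply Theorem \ref{main}(a).

(b) Choose $z\in\mathcal E_0$ whose cutoffs $s_1=m(z,0)$ and $s_2=mm(z,0)$ lie on opposite sides of $\frac12$. The points $s_1,\frac12,s_2$ cut the support into four intervals. Prescribing the integral of $|1-2s|h$ on each, and then rescaling, gives a signal with $h>0$ and $pD(s_1)=(1-p)D(s_2)$. Thus $z\in Z$.

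Both $G_\lambda(z,0)$ and $G_c(z,0)$ are nonzero linear forms in $(h(s_1),h(s_2))$. We can give this pair any positive values by a change of $h$ that is arbitrarily small in $L^1$ and preserves the four integrals. Such a change barely affects $\psi_\alpha$ or the normalization. Choose small values at which both forms are nonzero. Then $z$ is simple, responsive and monotone. Every nearby signal also has such a belief. Corollary \ref{coin} on a small interval around it gives $L(c)\asymp1/|c|$.
\end{proof}

\subsection{The Small Shock Limit}

We work under Assumption \ref{global} and the coin policy. On $K$ we have $\sigma_c(\lambda)\le C(|\lambda-z|+|c|)$ for $z\in Z$, so $T_c\to\infty$. Outside any neighborhood of $Z$, $\sigma_c$ is bounded below on $K$. So every weak limit $\mu_0$ of $\mu_c$ is a probability measure on $Z$. Fix a sequence with $\mu_c\to\mu_0$, and put $\mu=\eta\mu_0$.

We first check that $\eta$ is positive and bounded. For the chain \eqref{affine}, let $k_y(x)=E_x|X'-y|-|x-y|\ge0$. The function $|x-y|-|x|$ is bounded in $x$, so invariance gives $\int k_y\,d\rho=\Lambda$ for every $y$. Moreover,
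\[
\int k_y(x)\,dy=E_x(X'-x)^2=V\big((x-q)^2+q(1-q)\big),
\]
and $k_y(x)=0$ unless $|y|\le C(1+|x|)$. Therefore
\[
\pi\Lambda=\iint\frac{k_y(x)}{1+y^2}\,dy\,\rho(dx)\ge V/C,
\]
uniformly over simple $z\in Z$.

We shall also use the following separation property.
\begin{quote}
(S) For every $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon]$ such that, for small $c$ and all $z\in Z$, a step starting at distance at least $\varepsilon$ from $z$ ends on the same side of $z$, at distance at least $\varepsilon'$.
\end{quote}
On compact sets of starting points, this follows from no overshooting and continuity. As $\lambda$ tends to $0$ or $\infty$, we have $G\to0$ and $\psi_b\to1-p$ or $p$. So $\varphi_\alpha/\lambda\to1$ uniformly in small $c$, which covers the other starting points.

Allow the prior to vary, with $\lambda_1^c\to\lambda_1\in[0,\infty)$. Put
\[
U_0(y)=\min(\lambda_1,y),\qquad U_c(t,y)=E\min(\lambda_{\lceil tT_c\rceil},y),\qquad
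\nu^c_t=\frac1{T_c}\sum_{n<\lceil tT_c\rceil}\mathrm{Law}(\lambda_n).
\]
The measure $\nu^c_t$ has mass at most $t$. If $\mathcal A_c\phi$ denotes the drift of a function $\phi$, then
\begin{equation}\label{tele}
T_c\int\mathcal A_c\phi\,d\nu_t^c=E\phi(\lambda_{\lceil tT_c\rceil})-\phi(\lambda_1^c).
\end{equation}
The functions $U_c$ are bounded, nonincreasing in $t$ and $1$-Lipschitz in $y$. By Helly's theorem, we may pass to a subsequence along which they converge pointwise to some $U$. The next proposition identifies where the belief spends its time.

\begin{proposition}\label{local}
For each $t>0$, the measures $\nu^c_t$ converge vaguely on $(0,\infty)$ to the measure $2(U_0-U(t,\cdot))\,\mu$.
\end{proposition}

\begin{proof}
Let $\nu$ be a vague subsequential limit. By Proposition \ref{occupation}, it is carried by $Z$. Simple beliefs are isolated in $Z$, and the set $Z_0$ of tangent beliefs is compact. We treat them in turn.

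\emph{Simple beliefs.} Fix a simple $z$, with root $\ell(c)$ as before. Put $d=\ell(c)-z$. Then $d\to0$, and $d\ne0$ because $T_c<\infty$. Use the coordinate $X=(\lambda-z)/d$. Under shock $\chi c$, both updating maps fix $X=\chi$. Hence, as $(\lambda,c)\to(z,0)$,
\begin{equation}\label{blowup}
X'=\chi+(r_\alpha+o(1))(X-\chi),\qquad
\sigma_c^2=(V+o(1))\,d^2\big((X-q)^2+q(1-q)\big).
\end{equation}
For a fixed small $\delta>0$, the second relation gives
\begin{equation}\label{mass}
\int_{z-\delta}^{z+\delta}\sigma_c^{-2}\,d\lambda\sim\frac{\pi}{V\sqrt{q(1-q)}\,|d|},
\qquad\text{so}\qquad \frac1{T_c|d|}\to\Lambda\,\mu(\{z\}).
\end{equation}

Let $\rho_c$ be the restriction of $\nu_t^c$ to $[z-\delta,z+\delta]$, written in the coordinate $X$. Its mass tends to $\nu(\{z\})$. On this interval $\omega_{\{0,c\}}\ge|\lambda-z|/C$. So for each $R$ and small $c$, Proposition \ref{occupation} gives
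\[
\rho_c(|X|\ge R)\le\frac{C}{RT_c|d|}\le\frac CR .
\]
Thus $(\rho_c)$ is tight.

By \eqref{blowup} and (S), for each $R$ there is $R'$ such that, for small $c$, a step from $|X|>R'$ keeps the sign of $X$ and ends with $|X'|>R$. Let $\phi$ be a continuous function of $X$ with compact support, or let $\phi=|X|$. Then the drifts $\mathcal A_c\phi$ vanish outside a common compact set of values of $X$. They converge uniformly to the drift of $\phi$ under \eqref{affine}.

For compactly supported $\phi$, \eqref{tele} gives $\int\mathcal A_c\phi\,d\rho_c\to0$. So every weak limit of $\rho_c$ is invariant for \eqref{affine}, and hence $\rho_c\to\nu(\{z\})\rho$. For $\phi=|X|$, \eqref{tele} and the martingale property give
\[
\int\mathcal A_c\phi\,d\rho_c=\frac{2\big(\min(\lambda_1^c,z)-U_c(t,z)\big)}{T_c|d|}.
\]
The left side tends to $\Lambda\,\nu(\{z\})$. By \eqref{mass}, $\nu(\{z\})=2(U_0(z)-U(t,z))\,\mu(\{z\})$.

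\emph{Tangent beliefs.} Let $g$ be continuous on $Z_0$ with $|g|\le1$. Take a small $\varepsilon>0$, and take $\varepsilon'$ from (S). Extend $g$ continuously, with the same bound, so that it vanishes at distance $\varepsilon'$ or more from $Z_0$. Put $w=2g/\sigma_c^2$.

By (S), the drift $\mathcal A_c\Psi_w$ vanishes at distance $\varepsilon$ or more from $Z_0$. By Proposition \ref{harnack}, it is bounded by a constant independent of $\varepsilon$. We claim also that
\[
\mathcal A_c\Psi_w(\lambda)-g(\lambda)\to0\quad\text{as }c\to0\text{ and }\operatorname{dist}(\lambda,Z_0)\to0 .
\]
Indeed, $\gamma_\lambda$ vanishes on $Z_0\times\{0\}$, so the local Lipschitz constant of $\sigma_c$ tends to zero in this limit. Since $|\xi|\le C\sigma_c(\lambda)\to0$, we get $\sigma_c(\lambda+\theta\xi)/\sigma_c(\lambda)\to1$. The claim follows from \eqref{drift} and $E_t\xi^2=\sigma_c^2(\lambda)$.

Equation \eqref{tele} now reads
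\[
\int\mathcal A_c\Psi_w\,d\nu_t^c=2\int g(y)\big(\min(\lambda_1^c,y)-U_c(t,y)\big)\,\mu_c(dy).
\]
Letting $c\to0$ and using the three properties of the drift, we obtain
\[
\Big|\int_{Z_0}g\,d\nu-2\int_{Z_0}g\,(U_0-U(t,\cdot))\,d\mu_0\Big|
\le C\,(\nu+\mu_0)\{0<\operatorname{dist}(\cdot,Z_0)\le\varepsilon\}.
\]
The right side vanishes as $\varepsilon\downarrow0$, and $\mu=\mu_0$ on $Z_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
By definition,
\[
\int_0^tU_c(s,y)\,ds=\int\min(x,y)\,\nu_t^c(dx)+O(y/T_c).
\]
The range $x<1/R$ contributes at most $t/R$ to the right side. By Markov's inequality, the range $x>R$ contributes at most $ty\lambda_1^c/R$. So Proposition \ref{local} gives
\begin{equation}\label{string}
\int_0^tU(s,y)\,ds=2\int\min(x,y)\big(U_0(x)-U(t,x)\big)\,\mu(dx).
\end{equation}
The function $E\min(Y_t,y)$ solves the same equation. This is because Tanaka's formula gives $E\mathcal L^x_{\zeta_t}=2(U_0(x)-E\min(Y_t,x))$, while the time change gives
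\[
\int_0^t\min(Y_s,y)\,ds=\int\min(x,y)\,\mathcal L^x_{\zeta_t}\,\mu(dx).
\]

Let $Q$ be the difference of these two solutions, and put $\overline Q(t,y)=\int_0^tQ(s,y)\,ds$. The kernel $\min(x,y)$ is positive semidefinite, so
\[
\frac12\int\overline Q(t,y)^2\mu(dy)=-2\int_0^t\!\iint\min(x,y)\,Q(s,x)Q(s,y)\,\mu(dx)\mu(dy)\,ds\le0 .
\]
Thus $\overline Q(t,\cdot)=0$ $\mu$-almost everywhere. Integrating \eqref{string} in time then gives $\int_0^t\overline Q(s,y)\,ds=0$ for all $t$ and $y$. Hence, for each $y$, $U(t,y)=E\min(Y_t,y)$ for almost every $t$. The left side is monotone in $t$ and the right side is continuous, so they agree for all $t>0$.

This identifies every Helly limit, so $U_c$ converges along the original sequence. By monotonicity, $U_c(t_c,y)\to U(t,y)$ whenever $t_c\to t>0$. The laws of the beliefs are tight on $[0,\infty)$, and the functions $\min(\cdot,y)$ determine a law. So $\lambda_{\lceil t_cT_c\rceil}$ converges in law to $Y_t$ whenever $t_c\to t>0$ and the priors converge. The Markov property and induction on the number of dates give convergence of the finite-dimensional distributions.
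\end{proof}

\begin{proof}[Proof of Corollary \ref{chain}]
The set $Z$ is compact and discrete, hence finite. At each $z\in Z$ we have $d\sim-cG_c/G_\lambda$. So $T_c<\infty$ for small $c\ne0$, and by \eqref{mass} both $|c|T_c$ and $\mu_c$ converge, the former to a positive limit. In time units of $1/|c|$, the limiting speed measure has mass $|G_\lambda/G_c|/\Lambda(z)$ at $z$. Brownian excursions from $z$ that reach $z'$ occur at rate $1/(2|z'-z|)$ per unit of local time. Dividing by the mass gives the stated rate.
\end{proof}

\subsection{Examples}

We first verify the example after Corollary \ref{chain}. Put $u_c=\frac{u-c}{1+c}$ and $v_c=\frac{v+c}{1-c}$. Since $F^A(s)=s^2$ and $D(s)=2s(1-s)$,
\[
G(\lambda,c)=\frac{\lambda(u_c-v_c)(\lambda^2-u_cv_c)}{(\lambda+u_c)^2(\lambda+v_c)^2},\qquad
\psi_a(\lambda,0)=\frac12+\frac{\lambda^2(u-v)(\lambda+\frac{u+v}2)}{(\lambda+u)^2(\lambda+v)^2}.
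\]
The only confounded belief is $z=\sqrt{uv}=1$, and it is simple. The root $\ell(c)=\sqrt{u_cv_c}$ has $\ell'(0)=(u-v)/2$, so $z$ is responsive. As $z\le(u+v)/2$, the continuous extension of $\lambda G(\lambda,0)/(\lambda-z)$ lies in $(0,\psi_a-\frac12]$. So there is no overshooting.

For Theorem \ref{examples}, we show that $G(\cdot,0)$ can be prescribed near its zeros.

\begin{proposition}\label{realize}
There are parameters $(p,u,v)$ with the following property. Let $g\in C^1(0,\infty)$ be negative on $(0,\frac23)$ and positive on $(\frac32,\infty)$. Then some signal with $h>0$ satisfies Assumption \ref{global}, has $Z=g^{-1}(0)$, and has only responsive confounded beliefs. On a neighborhood of $[\frac23,\frac32]$, its $G(\cdot,0)$ is a positive constant multiple of $g$.
\end{proposition}

\begin{proof}
In this proof we write $D$ as a function of the log odds $x=\log\frac s{1-s}$, so that $dD/dx=s(1-s)(1-2s)h$. Choose a continuous nonincreasing $\beta$ that equals $-\tanh(x/2)$ outside $[-3,-\frac12]$ and equals $\frac12$ exactly on $[-2,-1]$. Let $D_0(x)$ be a positive multiple of $\exp\int_0^x\beta$. On each side of $[-3,-\frac12]$, it is proportional to $s(1-s)$. So the corresponding $h$ is positive, continuous and bounded, with $\int(1-2s)h=0$. Choose the multiple so that $\int h=2$.

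For a small $\Delta>0$, set $u=e^{3/2}$, $v=ue^{-\Delta}$ and $p/(1-p)=e^{\Delta/2}$. At $\lambda=ue^x$ and $c=0$, the cutoffs have log odds $x$ and $x+\Delta$. Thus
\[
G(\lambda,0)=pD_0(x)-(1-p)D_0(x+\Delta)=pD_0(x)\Big(1-\exp\int_x^{x+\Delta}(\beta-\tfrac12)\Big).
\]
This is zero for $x\in[-2,-1-\Delta]$, negative to the left, and positive to the right. In terms of $\lambda$, the zero set is $[e^{-1/2},e^{1/2-\Delta}]$, whose interior contains $[\frac23,\frac32]$.

As $\Delta\to0$, we have $\psi_\alpha\to\frac12$, $G\to0$ and $\lambda G_\lambda\to0$ at $c=0$, uniformly in $\lambda$. Fix $\Delta$ so that, at $c=0$,
\begin{equation}\label{small}
\inf\psi_\alpha>\tfrac13,\qquad\sup|G|<\tfrac1{12},\qquad\sup|\lambda G_\lambda|<\tfrac1{12}.
\end{equation}
These bounds exclude overshooting. At any $z\in Z$ they give $|r_\alpha-1|\le\frac14$ and
\[
|\log(\varphi_\alpha(\lambda,0)/\lambda)|\le6|G(\lambda,0)|\le\tfrac12|\log(\lambda/z)|.
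\]

Now take a $C^1$ function $\tilde g(x)$ equal to $g(ue^x)$ for $x\le-1$ and to $0$ for $x\ge-\frac12$. Take a smooth $\phi$ equal to $0$ for $x\le-3$ and to $1$ for $x\ge-\frac52$. Put
\[
D_1(x)=\frac{\phi(x)}p\sum_{k\ge0}\Big(\frac{1-p}p\Big)^k\tilde g(x+k\Delta).
\]
The sum is locally finite, so $D_1$ is $C^1$ with support in $[-3,-\frac12]$. For $x\in[-\frac52,-1]$,
\[
pD_1(x)-(1-p)D_1(x+\Delta)=g(ue^x).
\]
Use the signal given by $D_0+\varepsilon D_1$, rescaled so that $\int h=2$. For small $\varepsilon>0$, it has $h>0$ and satisfies \eqref{small}.

For $x\in[-\frac52,-1]$, the perturbation adds $\varepsilon g$ to $G(\cdot,0)$, and $g$ has the sign of the old function wherever that function is nonzero. On the rest of the support of the perturbation, the old function is bounded away from zero. So $Z=g^{-1}(0)$, which is nonempty and compact. At each $z\in Z$, both cutoffs are below $\frac12$, where $(1-2s)h>0$. Since $m_c>0>mm_c$, we get $G_c(z,0)>0$.
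\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
(a) For $\kappa<2$, apply Proposition \ref{realize} to $g(\lambda)=\operatorname{sgn}(\lambda-1)|\lambda-1|^{1/(2-\kappa)}$. For $\kappa=2$, use a function vanishing exactly on $[\frac23,\frac32]$. In both cases the integral in Corollary \ref{coin} has order $|c|^{-\kappa}$.

(b) We use nested wells of rapidly decreasing height, an idea familiar from zero-temperature limits of Gibbs measures \cite{ER}. Choose finitely supported probability measures $\varpi_n$ on $Z$ such that every probability measure on $Z$ is the limit of a subsequence. Choose neighborhoods of $Z$,
\[
(\tfrac12,2)\supset N_1\supset N_1'\supset N_2\supset N_2'\supset\cdots,
\]
with $N_n$ open and $N_n'$ compact, such that:
\begin{itemize}
\item $N_n$ lies within distance $1/n$ of $Z$, and $|N_n|\le1$;
\item the uniform distribution on $N_n$ is within Prokhorov distance $1/n$ of $\varpi_n$;
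\item $|N_n'|\ge(1-1/n)|N_n|$.
\end{itemize}
To build $N_n$, put short intervals around the atoms of $\varpi_n$, with lengths proportional to their masses. Then add a neighborhood of $Z$ of much smaller measure, which exists because $Z$ is null.

Take smooth $\phi_n$ with values in $[0,1]$, equal to $0$ on $N_n'$ and to $1$ outside $N_n$. Choose $\varepsilon_n>0$ and $c_n$ inductively, with
\[
\varepsilon_n\|\phi_n\|_{C^1}\le2^{-n},\qquad c_n=\varepsilon_n|N_n|^{1/2}/n,\qquad\varepsilon_{n+1}\le c_n/(2n).
\]
Let $g=\sum_n\varepsilon_n\phi_n$, with the sign reversed to the left of $\min Z$. This function is $C^1$, its zero set is $Z$, and $g'=0$ on $Z$. Take the signal from Proposition \ref{realize}. All its confounded beliefs are tangent, so $\eta=1$.

On $N_n'$ we have $|g|\le2\varepsilon_{n+1}\le c_n/n$. So, uniformly on $N_n'$,
\[
c_n^2\,\sigma_{c_n}^{-2}=w+o(1),\qquad w(\lambda)=\frac1{q\,\gamma_c(\lambda,0)^2},
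\]
and $w$ is positive and continuous near $Z$ by responsiveness. On $N_n\setminus N_n'$ we have $c_n^2\sigma_{c_n}^{-2}\le C$, by \eqref{resp}. On $K\setminus N_n$ we have $|G(\cdot,0)|\ge\varepsilon_n/C$, so $c_n^2\sigma_{c_n}^{-2}\le C|N_n|/n^2$. The last two regions therefore carry a vanishing share of $\mu_{c_n}$.

It follows that the distance between $\mu_{c_n}$ and the normalization of $w\varpi_n$ tends to zero. Given $\mu$, choose a subsequence along which $\varpi_n$ tends to the normalization of $\mu/w$. Then $\mu_{c_n}\to\mu$, and Theorem \ref{limit} applies.
\end{proof}

\section{Conclusion}

Small payoff shocks remove confounded learning slowly. At responsive beliefs without overshooting, the delay is set by the size of the shock and the flatness of $G$, and no design of the shocks changes its order. A smaller subsidy is not cheaper either. In the setting of Corollary \ref{coin}, the coin policy offers an expected total of $q|c|\,E(\tau_I-1)$ before escape. This stays bounded away from zero as $c\to0$, and it diverges in the examples with $\kappa>1$.

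Our upper bound holds for every signal, but the lower bound and the limit theorem exclude overshooting. With overshooting, the belief can jump across a confounded belief without waiting there. We have not identified the limit process in that case.

\end{document}
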